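# EXACT RECOVERY OF HIDDEN GROUP COMPOSITIONS AT THE COUNTING BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A product of $p$ elements of an unknown group of order $q$ can be reconstructed from final answers, even when every input position and the output are secretly relabelled. We ask how many answers this takes. The benchmark is the counting bound $L$, the base-$q$ logarithm of the number of possible rules. Existing methods exceed it by a term of order $pq/\log q$. We prove that for $p\ge C\ln q$, the optimal expected cost of error-free recovery lies between $L$ and $L+2$, and that uniformly random examples attain the upper bound. For every $p\ge2$, we bound the excess over $L$ above and below by multiples of $q/\ln q$ whose coefficients decay like $e^{-p}$. The same method reconstructs the multiplication table of any group of order $q$ with $q-(1+o(1))q/\ln q$ expected queries, which is optimal to second order. A saving of this order was previously known only for abelian groups, without the sharp constant.

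## 1 INTRODUCTION

Exact recovery of a compositional rule requires both the operation and the meaning of every symbol. For group compositions with $p$ positions and $q$ symbols, *Generalised Rules from Compositional Structure* (Anonymous, 2026) achieves this with at most
$$1+(p+\lfloor\log_2q\rfloor)(q-2)$$
queries, and proves that $p\log_q((q-1)!)$ are necessary. Substituting the table-reconstruction algorithm of Balister et al. (2026) lowers the upper bound to $p(q-2)+(1+o(1))q$. Both procedures read each input dictionary one entry at a time, at a cost of $q-2$ queries. The lower bound charges only about $q-q/\ln q$. This leaves the question: *can a learner make every answer carry a full symbol of information?*

Reading a bijection entry by entry is wasteful, because the later entries have few possible values. We instead query products of unknown entries, and let bijectivity determine the parameters that remain free. With logarithmically many positions, random examples do this almost perfectly. With fewer positions there is an obstruction: the learner must see all but one of the answer symbols, and this has a cost beyond counting.

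We make three contributions.

- **Recovery within two queries of optimal.** For all $q$ and all $p\ge C\ln q$, random examples attain the counting bound up to an additive 2. The range of $p$ is optimal up to the constant $C$.
- **Second-order bounds at every arity.** We raise the lower bound above the counting bound, and approach it with queries that vary only two positions.
- **The sharp constant for multiplication tables.** The known lower bound is attained to second order for every finite group.

Our learners are randomised and never return a wrong rule. The bounds concern their expected number of queries, with computation unrestricted.

## 2 RELATED WORK

**Reconstruction of compositions.** Anonymous (2026) introduces the tasks studied here and proves the factorisation (2) below, which is our starting point. Its treatment of the binary operation builds on the defining sets of Bedford et al. (2003).

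**Reconstruction of group tables.** Zumbrägel et al. (2008) recover an abelian table with $q$ queries and prove a counting lower bound of about $q-q/\ln q$. Balister et al. (2026) give a deterministic $(1+o(1))q$ algorithm for arbitrary groups. They also give a randomised $q-\Theta(q/\log q)$ algorithm for abelian groups, which is the closest predecessor of our Theorem 3. Their analysis of random table entries treats near and far competitors separately, using homomorphism stability and group enumeration. We use those ingredients too.

**Stability and counting.** Our stability arguments adapt the homomorphism test of Blum et al. (1993) and Ben-Or et al. (2008). Our count of correlated rules combines a density-increment argument, Brégman's (1973) permanent bound, and short descriptions in the spirit of the container method (Kleitman & Winston, 1982). The entropy estimate in Appendix F follows Radhakrishnan (1997) and Glebov & Luria (2016). In Appendix E, walks run until they meet a known set, as in Wilson's (1996) algorithm.

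## 3 FRAMEWORK FOR COUNTING AND RECOVERING HIDDEN RULES

### 3.1 Hidden-symbol tasks

Let $p,q\ge2$. Let $Q$ be a set of $q$ input *tokens* and $Y$ a set of $q$ answers. The class $\mathcal H=\mathcal H_{q,p}$ consists of the functions
$$F(x)=\phi\big(g_1(x_1)\cdots g_p(x_p)\big),\tag{1}$$
where $G$ is any group of order $q$, and the *dictionaries* $g_i:Q\to G$ and $\phi:G\to Y$ are bijections.

Fix an *anchor* $a\in Q^p$. The *radius* of an input is the number of positions where it differs from $a$. The *anchor map* $s_i:Q\to Y$ records the answers obtained by varying position $i$ alone. Theorem 1 of Anonymous (2026) gives a group law $\odot$ on $Y$, with identity $F(a)$, such that
$$F(x)=s_1(x_1)\odot\cdots\odot s_p(x_p).\tag{2}$$

### 3.2 The counting bound

Conversely, take any group law on $Y$ and any bijections $s_i$ sending $a_i$ to its identity. Then (2) defines a task, and the task determines these data. Hence
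$$|\mathcal H|=((q-1)!)^p\sum_G\frac{q!}{|\mathrm{Aut}\,G|},$$
where the sum runs over isomorphism types. There are $e^{O(\log^3q)}$ types (McIver & Neumann, 1987), and the cyclic group has at most $q$ automorphisms. Put $L=\log_q|\mathcal H|$ and $\ell=\log_q((q-1)!)$. Then
$$(p+1)\ell\le L\le(p+1)\ell+O(\log^2q),\qquad \ell=q-\frac q{\ln q}+O(1).\tag{3}$$

### 3.3 Learners and their cost

A learner knows $p$ and $q$, requests values of $F$ adaptively, and must output $F$ with probability one. Its cost is its expected number of queries on the worst task. Let $R(p,q)$ be the optimal cost, and $R_2(p,q)$ the optimal cost using queries of radius at most two.

## 4 RESEARCH QUESTIONS

**RQ1:** When does exact recovery attain the counting bound?

**RQ2:** How large is the excess at small arity, and how well can radius-two queries do?

**RQ3:** What is the cost when inputs and answers share one dictionary?

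## 5 RESULTS AND ANALYSIS

### 5.1 A1: Random examples are optimal from logarithmic arity

**Theorem 1 (Recovery within two queries).** *There is an absolute constant $C$ such that, for all $q\ge2$ and $p\ge C\ln q$,*
$$L\le R(p,q)\le L+2.$$
*The upper bound is attained by drawing independent uniform inputs until only one task is consistent with their answers.*

For $q=7$, for example, the optimal cost per position tends to $\log_7720\approx3.38$, whereas reading an anchor map costs 5.

A typical wrong rule agrees with the target on a fraction $1/q$ of inputs. The difficulty is to count the rules that agree more often, uniformly over all pairs of groups. Appendix C does this.

### 5.2 A2: The excess decays exponentially with arity

Let $\tau_p>0$ solve $\tau+e^{-\tau}=p+1$, and put
$$\kappa_p=(1+\tau_p)e^{-\tau_p},\qquad\text{so that }\ \kappa_p\sim(p+2)e^{-p-1}\ \text{ as }p\to\infty.$$

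**Theorem 2 (Excess over the counting bound).** *As $q\to\infty$, uniformly in $p\ge2$,*
$$\frac{e^{-p-1}q}{\ln(2q)}-O(1)\ \le\ R(p,q)-L\ \le\ (\kappa_p+o(1))\frac q{\ln q}.$$
*The upper bound holds for $R_2(p,q)$ with an additional term $O(p\sqrt q)$.*

Writing the optimal cost as $(p+1)q-c\,q/\ln q$, we obtain the following bounds for large $q$. The earlier algorithms for arbitrary groups give no positive $c$.

| Arity $p$ | $c$ is at least | $c$ is at most |
|---|---|---|
| 2 | 2.792 | 2.951 |
| 3 | 3.907 | 3.982 |
| 5 | 5.982 | 5.998 |

If $p\le(1-\delta)\ln q$, the excess is at least $q^{\delta-o(1)}$. Theorem 1 therefore needs logarithmic arity. Appendix B proves the lower bound, and Appendices D–F prove the upper bounds.

### 5.3 A3: Multiplication tables attain the counting bound to second order

In the *table problem*, a set of $q$ labels carries an unknown group law, and a query returns the product of two chosen labels. Every error-free algorithm needs at least $q-q/\ln q-\log_2q$ expected queries on some labelling, even when the isomorphism type is known (Balister et al., 2026, Theorem 7).

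**Theorem 3 (Sharp table reconstruction).** *There is an error-free randomised algorithm that reconstructs the table of every group of order $q$ with at most*
$$q-(1-o(1))\frac q{\ln q}$$
*expected queries.*

The algorithm multiplies many unidentified labels by one unidentified *hub*. If a fraction $\nu$ of the elements is unidentified, each product eliminates all but about a fraction $\nu$ of the wrong values for the hub. About $\ln q/\ln(1/\nu)$ products therefore identify the hub as well as the labels, which saves one query. The constant comes from $\int_0^1\ln(1/\nu)\,d\nu=1$. Appendix E gives the proof.

## 6 DISCUSSION AND CONCLUSION

From logarithmic arity onwards, choosing the examples saves at most two answers over drawing them at random. At fixed arity the counting bound cannot be reached, but radius-two queries come close to it.

Three questions remain open. At fixed $p$, our two coefficients for the excess differ by a factor of about $p+2$. We do not determine the deterministic worst-case cost. Finally, our learners search exhaustively over consistent rules, and we do not know whether polynomial-time learners can match them.

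## A NOTATION AND CITED TOOLS

We write $1$ for a group identity. All estimates are uniform over groups of order $q$. Besides standard concentration inequalities, we use three results.

- If a function of a uniform permutation of $q$ objects changes by at most $c$ under any transposition, it deviates from its mean by at least $t$ with probability at most $2e^{-t^2/(2qc^2)}$. This is Azuma's inequality applied as in Maurey (1979).
- The ratio $\ln(d!)/(d\ln d)$ is strictly increasing for $d\ge2$ (Anderson & Qiu, 1997).
- A 0–1 matrix with positive row sums $d_t$ has permanent at most $\prod_t(d_t!)^{1/d_t}$ (Brégman, 1973).

Define
$$\gamma(r)=\min\Big\{r,\ \frac{r+1}2,\ \frac re+\sqrt r\Big\}.$$
This function is concave and increasing, and $r\gamma'(r)/\gamma(r)\in[\frac12,1]$ wherever the derivative exists. Thus $\gamma(\lambda r)\le\max\{\lambda,\sqrt\lambda\}\,\gamma(r)$ for $\lambda>0$.

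**Lemma 1.** *A $q\times q$ matrix with entries in $[0,1]$ and average row sum $r$ has permanent at most $\gamma(r)^q$.*

*Proof.* The AM–GM inequality and the bound $d!\le e\sqrt d\,(d/e)^d$ give $(d!)^{1/d}\le\gamma(d)$ for $d\ge1$. Round the entries independently to 0 or 1, preserving their means. The expected permanent is unchanged. Apply Brégman's bound, then Jensen's inequality within each row, then concavity of $\ln\gamma$ across rows. □

## B LOWER BOUNDS FROM UNSEEN ANSWERS

Fix the learner's random seed, and let $\bar N$ be its average cost over $\mathcal H$. Its answer sequences form a prefix-free set, with one word $w(F)$ for each task. Every word contains at least $q-1$ distinct letters. Otherwise, exchanging two missing answers would give a second task with the same word.

Add $b\ge0$ dummy letters to $Y$, and draw an infinite uniform sequence over the enlarged alphabet. If it begins with some $w(F)$, then $q-1$ distinct letters of $Y$ occur before the first dummy. By convexity,
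$$|\mathcal H|(q+b)^{-\bar N}\le\sum_F(q+b)^{-|w(F)|}\le\prod_{j=2}^q\frac j{j+b}\le\frac{(b+1)!}{q^b}.$$
Taking $b=0$ gives $\bar N\ge L$.

Now take $b=\lfloor e^{-p-1}q\rfloor$. Stirling's formula gives $\ln(q^b/(b+1)!)\ge(p+2)b-O(\ln q)$. For large $q$, (3) gives $L\le(p+1)q$, so $L\ln(1+b/q)\le(p+1)b$. Therefore
$$(\bar N-L)\ln(q+b)\ge b-O(\ln q).$$
Averaging over seeds proves the lower bounds in Theorems 1 and 2. □

## C EXACT RECOVERY FROM RANDOM EXAMPLES

### C.1 Reduction to agreement probabilities

For $q=2$ there are two tasks, and any example separates them. Assume $q\ge3$. Fix $F$, and put $k=p+1$ and $N=\lceil L\rceil$. For a competitor $F'\ne F$, let $\alpha=\Pr_x[F'(x)=F(x)]$. It survives $n$ examples with probability $\alpha^n$, so the expected stopping time is at most
$$N+\sum_{F'\ne F}\frac{\alpha^N}{1-\alpha}.\tag{4}$$

Call $F'$ *mixed* if $\alpha^N\le1.1\,q^{-N}$. Then $\alpha\le11/30$, so mixed competitors contribute at most $\frac74q^{L-N}$. Since $u+\frac74q^{-u}\le\frac74$ on $[0,1]$, this contribution and $N$ total at most $L+\frac74$. It remains to show that the other competitors contribute at most $\frac14$.

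### C.2 Close competitors

**Lemma 2.** *If $\alpha=1-\epsilon$ with $\epsilon\le1/12$, then $F'$ has dictionaries over the group $G$ of $F$ that differ from those of $F$ in at most $8\epsilon q$ entries in total.*

*Proof.* Let $F'$ have group $G'$ and dictionaries $g_i',\phi'$. Fix $x_3,\dots,x_p$ so that the agreement remains at least $1-\epsilon$. Put $f_i=g_i'\circ g_i^{-1}$ for $i=1,2$. There is then a map $f_3$ with $f_1(x)f_2(y)=f_3(xy)$ for at least a fraction $1-\epsilon$ of pairs in $G^2$. Hence, for each $u\in G$,
$$f_1(x)^{-1}f_1(xu)=f_2(y)f_2(u^{-1}y)^{-1}$$
with probability at least $1-2\epsilon$. Fixing the best $y$ gives $\theta(u)\in G'$ such that
$$\Pr_x[f_1(xu)=f_1(x)\theta(u)]\ge1-2\epsilon.$$

Since $6\epsilon<1$, some $x$ satisfies the three instances of this equation needed to deduce $\theta(uu')=\theta(u)\theta(u')$. Since $f_1$ is injective, $\theta$ has trivial kernel and is an isomorphism. Averaging over $u$ and fixing the best $x$ shows that $f_1=c\theta$ on at least a fraction $1-2\epsilon$ of $G$, for some $c\in G'$. Absorb $c$ into $\phi'$ and transport by $\theta^{-1}$. We may now assume that $G'=G$ and that $g_1'$ differs from $g_1$ in at most $2\epsilon q$ entries.

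For a uniform input, put
$$Z=g_1(x_1)\cdots g_p(x_p),\qquad W_1=1,\qquad W_i=g_i(x_i)^{-1}W_{i-1}g_i'(x_i).$$
Then $Z$ is uniform and independent of $W_p$, and $\phi(Z)=\phi'(ZW_p)$ with probability at least $1-3\epsilon$. Let $w_i$ be the most likely value of $W_i$, with probability $m_i$. Each point probability of $W_i$ is an average of point probabilities of $W_{i-1}$. Also, each $z$ admits exactly one $w$ with $\phi(z)=\phi'(zw)$. Thus
$$1=m_1\ge\dots\ge m_p\ge1-3\epsilon\ge\tfrac34.$$

Replace $g_i'$ by $w_{i-1}g_i'w_i^{-1}$ for $i\ge2$, and $\phi'(z)$ by $\phi'(zw_p)$. This preserves $F'$. Let $\delta_i$ and $\delta_0$ be the fractions of entries where these new maps differ from $g_i$ and $\phi$. Every value of $W_i$ other than $w_i$ has probability at most $m_i-\frac12$. Therefore
$$m_i\le m_{i-1}-\delta_i/2,\qquad 1-3\epsilon\le m_p-\delta_0/2.$$
Summing gives $\delta_0+\sum_{i\ge2}\delta_i\le6\epsilon$. □

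At most $(kq^2)^j$ competitors arise from changing $j$ entries. Since $q!\ge q^{q/2}$, we have $N\ge k\ell\ge kq/6$. Competitors with $\alpha\ge11/12$ thus contribute at most
$$8q\sum_{j\ge1}\big(kq^2e^{-k/48}\big)^j$$
to (4). This is at most $\frac18$ when $C$ is large.

### C.3 Intermediate competitors

In this subsection and the next, $q$ is large.

**Lemma 3.** *Let $48\ln q\le n\le\ln^2q$ and $1\le h\le q$. Fix groups $G,G'$ of order $q$, elements $c\in G$ and $c'\in G'$, and bijections $g_1,\dots,g_n:[q]\to G$. At most $\gamma(h)^{nq}e^{5q}$ tuples of bijections $g_i':[q]\to G'$ give density at least $1/(qh)$ to the set*
$$E=\Big\{x\in[q]^n:\ \prod_ig_i(x_i)=c,\ \ \prod_ig_i'(x_i)=c'\Big\}.$$

*Proof.* Fix such a tuple.

*Step 1: reweighting.* For nonzero functions $w_i:[q]\to[0,1]$, let $\mu_i$ be the probability measure proportional to $w_i$. Put
$$\rho=(\mu_1\times\dots\times\mu_n)(E),\qquad D=\frac1q\sum_{i,t}(1-w_i(t))^2.$$
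Choose the weights to maximise $\rho e^{-D/4}$. A maximum exists, because rescaling to $\max_tw_i(t)=1$ cannot increase $D$. Write $\rho=e^z/(qh)$. Comparison with constant weights gives $0\le D\le4z$.

Let $\rho(x_J)$ be the probability of $E$ when the coordinates in $J$ are fixed to $x_J$. Write $\rho_{i,t}$ when only $x_i=t$ is fixed. Replacing a weight function by the indicator of a point raises $D$ by at most one. Hence
$$\rho(x_J)\le e^{|J|/4}\rho.\tag{5}$$
If $w_i(t)>0$, decreasing it cannot improve the objective, so
$$\frac{\rho_{i,t}/\rho-1}{\sum_uw_i(u)}+\frac{1-w_i(t)}{2q}\ge0.$$
For these pairs it follows that
$$\rho_{i,t}\ge\rho\Big(1-\frac{1-w_i(t)}2\Big)\ge\rho\,e^{-(1-w_i(t))}.\tag{6}$$

*Step 2: sampling.* Draw $m=\lceil\sqrt q\rceil$ independent samples from each $\mu_j$. For a given $i$, choose each $x_j$ with $j\ne i$ uniformly from its samples. The two equations defining $E$ then force a unique token $t$ at position $i$ and a unique value $v\in G'$ for the $i$th primed factor. Let $K_i(t,v)$ be the distribution of this pair.

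Over the sampling, $K_i(t,g_i'(t))$ has mean $\rho_{i,t}$. It is an average of $m^{n-1}$ indicators. Group pairs of indicators by the set $J$ of positions where they use the same sample. By (5), the variance is at most
$$\sum_{J\ne\emptyset}m^{-|J|}e^{(|J|+1)/4}\rho\,\rho_{i,t}=O(n\rho^2/m).$$
Put $\eta=q^{-1/8}$. By Chebyshev's inequality and (6), some choice of samples satisfies
$$K_i(t,g_i'(t))\ge e^{-\eta}\rho_{i,t}$$
for all but $O(n^2q^{3/4})$ of the pairs with $w_i(t)>0$.

The *description* of the tuple consists of these samples, their images under the $g_j'$, and the number $\hat\rho$ obtained by rounding $\rho$ down to a power of $e^\eta$. There are $e^{o(q)}$ descriptions.

*Step 3: counting.* A description determines the matrices
$$B_i=\min\{1,\ K_i/\hat\rho+q^{-3}\}.$$
Their average row sums are at most $e^{2\eta}he^{-z}$. Lemma 1 gives
$$\prod_i\operatorname{per}B_i\le\gamma(h)^{nq}e^{-nqz/2+o(q)}.$$
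At most $qD$ pairs have weight zero, and $\sum_{i,t}(1-w_i(t))\le q\sqrt{nD}$ by Cauchy–Schwarz. With (6) and $D\le4z$, this gives
$$\prod_{i,t}B_i(t,g_i'(t))\ge\exp\big(-2q\sqrt{nz}-12qz\ln q-o(q)\big).$$
Now $12\ln q\le n/4$ and $nz/4-2\sqrt{nz}\ge-4$. The ratio of the second product to the first is therefore at least $\gamma(h)^{-nq}e^{-4q-o(q)}$. For a fixed description, these ratios sum to one over all tuples of bijections. So at most $\gamma(h)^{nq}e^{4q+o(q)}$ tuples share a description. □

Put $c_0=1/1000$ and $n_0=\lceil32\ln q/c_0\rceil$, and take $C$ large enough that $k\ge n_0$. With $g_k(y)=(\phi^{-1}(y))^{-1}$, the graph of $F$ is the solution set of $g_1(x_1)\cdots g_k(x_k)=1$, and similarly for $F'$. If $\alpha\ge1/h$, the two graphs intersect in a set of density at least $1/(qh)$.

Split the $k$ coordinates into consecutive blocks with lengths in $[n_0,2n_0)$. For each block, some setting of the other coordinates retains this density. Lemma 3 then applies to the block, with one of $q^2$ choices of $(c,c')$. Including the choice of $G'$, at most $(\gamma(h)e^{7/n_0})^{kq}$ competitors have $\alpha\ge1/h$.

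Cover $[e^{c_0}/q,\,11/12]$ by $O(q\ln q)$ intervals $[1/h,(1+1/q)/h]$ with $12/11\le h\le qe^{-c_0}$. Since $N\ge k(q-q/\ln q-1)$, the sum of $\alpha^N$ over one interval is at most
$$\exp\Big(kq\Big[\ln\frac{\gamma(h)}h+\frac{\ln h}{\ln q}+\frac8{n_0}\Big]\Big).$$
If $h\le q^{1/50}$, the first two terms in the bracket total at most $-\frac1{24}+\frac1{50}$. Otherwise they total at most $e/\sqrt h-c_0/\ln q$. In both cases the bracket is at most $-c_0/(4\ln q)$. This range of $\alpha$ therefore contributes $o(1)$ to (4).

### C.4 Weakly correlated competitors

Write both tasks in the form (2), and let $\Gamma=(Y,\odot)\times(Y,\odot')$. The set
$$A_i=\{(s_i(t),s_i'(t)):t\in Q\}$$
contains the identity of $\Gamma$. Let $\pi_i$ be the distribution of a product of independent uniform elements of $A_1,\dots,A_i$, and put $v_i=q^2\pi_i-1$. Then $v_i$ has mean zero, $\|v_0\|_\infty\le q^2$, and
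$$v_i(u)=\frac1q\sum_{b\in A_i}v_{i-1}(ub^{-1}),\qquad\alpha\le q\max\pi_p\le\frac{1+\|v_p\|_\infty}q.\tag{7}$$
In particular, neither $\|v_i\|_\infty$ nor $\max\pi_i$ increases with $i$.

If $s_i'$ is a uniform bijection, then $v_i(u)$ has expectation zero, and a transposition changes it by at most $4\|v_{i-1}\|_\infty/q$. Prescribing the anchor value multiplies probabilities by at most $q$. So for uniform $F'\in\mathcal H$, given its law and the earlier steps, step $i$ fails to halve the supremum norm with probability at most $2q^3e^{-q/128}\le e^{-q/200}$.

For large $q$ we have $N\le2pq$. If at least $p/2$ steps halve the norm and $C$ is large, then (7) shows that $F'$ is mixed. Hence at most a fraction $2^pe^{-pq/400}$ of $\mathcal H$ is unmixed. Unmixed competitors with $\alpha\le e^{c_0}/q$ contribute at most
$$12\cdot2^pe^{-pq/400}e^{2c_0pq}=o(1).$$
This proves Theorem 1 for all $q$ above an absolute constant $q_0$.

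### C.5 Small alphabets

Fix $3\le q\le q_0$ and let $p\to\infty$. Constants may now depend on $q$. By C.2, we need only treat $\alpha\le11/12$.

Put $M(d)=(d!)^{q/d}/d$. We have $M(1)=1$, and the Anderson–Qiu theorem gives $M(d)<d^\ell$ for $2\le d<q$. Choose $0<\xi<1$ so small that
$$M(d)\,\alpha^\ell\le e^{-\xi}\quad\text{whenever }1\le d<q\text{ and }\alpha\le\min\Big\{\frac{11}{12},\frac{1+\xi}d\Big\}.\tag{8}$$

Suppose $v_{i-1}\ne0$. List its values in decreasing order, and cut at the first gap of size at least $\xi\max v_{i-1}/(2q^2)$. Such a gap exists because the minimum is negative. Let $S$ be the set above the cut. On $S$ we have
$$\pi_{i-1}\ge(1-\xi/2)\max\pi_{i-1}\ge\frac{\alpha}{(1+\xi)q}.$$
Thus $K=\{b:Sb=S\}$ is a proper subgroup of $\Gamma$ with $|K|\le|S|\le(1+\xi)q/\alpha$. It is determined by the law $\odot'$ and the earlier steps. Say that step $i$ *stalls* if $v_{i-1}\ne0$ and $A_i\subseteq K$.

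At a stalling step, $K$ projects onto both factors. By Goursat's lemma it is a union of $q/d$ blocks of size $d\times d$, with disjoint rows and columns, where $d=|K|/q$. There are then $M(d)$ stalling choices of $s_i'$, and (8) applies.

At any other step, either $v_{i-1}=0$ or some translate in (7) differs from $v_{i-1}$ by a constant fraction of $\|v_{i-1}\|_2$. All translates have the same norm, and one of them is $v_{i-1}$ itself. Hence $\|v_i\|_2\le(1-c)\|v_{i-1}\|_2$ for a constant $c>0$.

Fix $\zeta>0$. Since $N=O(p)$, competitors with at least $\zeta p$ non-stalling steps are mixed for large $p$. For the others, use $N\ge p\ell$ and assign a factor $\alpha^\ell\le e^{-\xi}/M(d)$ to each stalling step. Summing over the law and then over successive choices of $s_i'$ gives
$$\sum\alpha^N\le O(1)\sum_{j\le\zeta p}\binom pj(q!)^je^{-\xi(p-j)}.$$
This tends to zero if $\zeta$ is small. Enlarging $C$ to cover these finitely many $q$ completes the proof of Theorem 1. □

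## D CERTIFIED COORDINATES AT SUBLINEAR COST

**Lemma 4.** *For large $q$, with $O(q^{7/8}\log^4q)$ expected queries of radius at most two, a learner can find a group $G$ and token sets $A,V$ with the following properties. The task has a representation (1) over $G$ in which every $g_i(a_i)=1$. The learner knows $g_1|_A$ and $g_2|_V$ in this representation. Moreover, $g_1(A)g_2(V)=G$ and $|A|,|V|\ge q^{1/3}$.*

*Proof.* Call the tokens of positions 1 and 2 *rows* and *columns*. Query the anchor. Whenever we use a row or column, we first query its anchor-map value and identify it with that value. A row–column query then reveals a product under $\odot$, on which all consistent laws agree. A uniform token has a uniform value. Put $n=q^{1/8}$. Ignoring rounding, one attempt has four steps.

1. Put $X_0=\{1\}$. For $j=1,2,3$, draw $n^3$ uniform columns $V_j$ and query all products in $Z_j=X_{j-1}V_j$. For $j=1,2$, draw $n^7$ uniform rows, and let $X_j$ consist of those lying in $Z_j$, keeping at most $n^{2j}$.
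2. Draw $n\ln^2q$ uniform columns $V_4$, and put $V=V_1\cup\dots\cup V_4$. To *probe* a row means to query it against all of $V_4$.
3. Independently include each row in $S_1$ with probability $n^{-4}\ln^2q$, and in $S_2$ with probability $1/n$. Query $S_1\times V$. Whenever $x\in S_1$, $v\in V$ and $xv\in S_2$, *test* $(x,v)$ by probing $x$ and $xv$.
4. Draw and probe $n^5\ln^2q$ uniform rows $A$.

The expected cost is $O(n^7\log^4q)$.

With probability bounded away from zero, the sets $Z_1,X_1,Z_2,X_2,Z_3$ have sizes of order $n^3,n^2,n^5,n^4,n^7$. Indeed, each element lies in $Z_j$ with probability $1-(1-|X_{j-1}|/q)^{n^3}$, so $\mathbb E|Z_j|$ is a constant fraction of the upper bound $n^3|X_{j-1}|$. Before truncation, $|X_j|$ has mean of order $|Z_j|/n$ and variance at most its mean.

Given these sizes, union bounds show that, with probability $1-o(1)$, every set $xV_4$ meets $Z_3$ and $AV=A^{-1}A=Y$. For each $x\in Y$, fix before step 3 a word $w_x=v_1v_2v_3v_4^{-1}$ with value $x$, where $v_1v_2v_3$ was computed in step 1. Once $x$ is probed, $w_x$ has value $x$ under every consistent law.

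A *guess* is an isomorphism type $G'$ together with a map $\beta:V\to G'$. There are $e^{O(n^3\log q)}$ guesses. Each defines a map $f(x)=\beta(w_x)$ on $Y$. Suppose that for some $v\in V$ the equation
$$f(xv)=f(x)\beta(v)\tag{9}$$
fails for at least $q/13$ values of $x$. The probability that none of these pairs is tested is at most $\exp(-n^3\ln^2q/13)$. With probability $1-o(1)$, every such guess therefore violates (9) at a tested pair.

Now take a consistent law $\odot'$, an isomorphism $\iota:(Y,\odot')\to G'$, and $\beta=\iota|_V$. Then $f=\iota$ on probed rows, so (9) holds at every tested pair. Hence (9) has fewer than $q/13$ exceptions for each $v$. For any word $w$ of length at most 12 in $V^{\pm1}$, some $x$ therefore satisfies $f(xw)=f(x)\beta(w)$. In particular, $\beta(w)=1$ if $w$ has value 1.

Applying this to $w_xw_yw_{xy}^{-1}$ and $w_vv^{-1}$ shows that $f$ is a homomorphism extending $\beta$. It is injective, since it is injective on $A$ and $A^{-1}A=Y$. Thus $\iota^{-1}f$ is an isomorphism from the true law to $\odot'$ that fixes $A\cup V$ pointwise.

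The learner checks exhaustively whether all consistent laws are isomorphic in this way and satisfy $AV=Y$. If so, it takes any one of them as $G$. If not, it starts a new attempt. The expected number of attempts is bounded. The size bounds follow from $|A||V|\ge q$ and the numbers of rows and columns drawn. □

## E ADAPTIVE RECOVERY AND QUERY ACCOUNTING

We prove Theorem 3 together with the radius-two bound of Theorem 2 for fixed $p$. Fix a small $0<\epsilon<e^{-p-2}$. Constants may depend on $p$ and $\epsilon$.

In the table problem, take $p=2$. First find the identity by computing $x^q$ with $O(\log q)$ queries, and use it as the anchor in both positions. In the representation of Lemma 4 we then have $g_1=g_2=\phi^{-1}$.

### E.1 Algorithm

Apply Lemma 4. Every label now has a definite coordinate in $G$, and in the analysis we identify the two. To *locate* a label is to learn its coordinate. The composition problem has $p+1$ *layers* of labels: the answers, numbered 0, and the tokens of each position. The table problem has one layer, which plays every role.

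Since $AV=G$, one query finds the answer with any prescribed coordinate. Locate in this way a uniformly random set $K$ of $\lceil\epsilon q\rceil$ answers. With probability $1-o(1)$, every set $gV$ and $Ag$ has at least a fraction $\epsilon/2$ of its elements in $K$. We resample before querying to ensure this. Any token can then be located *directly* at expected cost $O(1)$, by pairing it with random members of $V$ or $A$ until the answer lies in $K$.

For each layer $l$ we maintain a set $U_l$ of density $\nu_l$ whose complement is located. The learner knows $U_l$ both as a set of labels and as a set of coordinates. Initially $U_0=G\setminus K$, and any other layer has $U_l=G$.

The algorithm runs in a bounded number of phases. Each has a *source* layer, with current set $U$ of density $\nu$, and a *hub* layer, whose set at the start of the phase is $W$.

- In the composition problem, phase $i=1,\dots,p$ has source layer $i$ and any other token layer as its hub layer. It runs until $\nu_i\le\epsilon$.
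- In the table problem, $U=U_0$. A phase runs until $\nu$ has fallen by a factor $1-\epsilon$. Phases continue until $\nu\le\epsilon$.

We write products with the hub on the right; the other order is symmetric. A phase consists of rounds, and the sets $U_l$ are updated only between rounds. For each round put
$$I=(1-\nu_0)\ln\frac1\nu+\nu_0\ln\frac1{\nu_0},\qquad m=\Big\lceil\frac{(1+\epsilon)\ln q}I\Big\rceil,\qquad T=\lceil\ln^2q\rceil.$$

**Forward pass.** There are $m$ *lanes*, initially empty. At step $j=1,\dots,T$, fill each empty lane with an independent uniform label from $U$, and draw a uniform hub $u_j\in W$. For the label $x$ in each lane, query $z=xu_j$. Call $x$ and $z$ the *ends* of this query.

- If $z\notin U_0$, charge the query to $x$ and empty the lane.
- If $z\in U_0$ in the composition problem, charge the query to $z$ and keep $x$ in the lane.
- If $z\in U_0$ in the table problem, charge the query to $x$ and put $z$ in the lane.

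**Backward pass.** Locate directly the labels left in the lanes. Then process $j=T,\dots,1$. By induction, the uncharged end of every query of step $j$ is located. Call a value for $u_j$ *feasible* if it places each charged end in the set $U_l$ of its layer. The true value is feasible. If it is the only one, $u_j$ is located without a query. Otherwise locate $u_j$ directly. All ends of step $j$ are now located.

After the round, remove its hubs and ends from their sets. After the last phase, locate the remaining answers and then the remaining tokens, at one query each.

We also jump to this final step if some density falls below $\epsilon/2$, or if the number $N$ of lane queries exceeds $(p+2)q$. Thus $m=\Theta(\log q)$, and there are always $O(q/\log^3q)$ rounds and $O(q/\log q)$ hubs. The output is always correct, and every query has radius at most two.

### E.2 The unlocated sets remain quasirandom

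**Lemma 5.** *Fix $r$. With probability $1-o(1)$, between all rounds and uniformly over distinct pairs $(l_1,c_1),\dots,(l_r,c_r)$ of a layer and a group element,*
$$\Pr_{x\in G}[xc_b\in U_{l_b}\text{ for all }b]=\prod_b\nu_{l_b}+o(1),\tag{10}$$
*and likewise with $c_bx$. In the composition problem, also $\nu_0=(1-\epsilon+o(1))e^{-N/q}$.*

*Proof.* Initially (10) holds by concentration and a union bound. We induct over phases, so we may assume it for two translates of $W$. Condition on the history before a round. We need three facts.

(a) *Given the hubs, the lanes are independent and identically distributed, and the label in a lane at a given step has point probabilities at most $T/|U|$.* For each possible time of the last refill, that label is an injective function of the label then drawn.

(b) *Each answer is within $o(1)$ of uniform in total variation, even given an event about earlier steps of probability at least $q^{-1/2}$.* Under this conditioning, $x$ has point probabilities $o(1)$ and is independent of the hub. For an independent copy $x'$, the answer has collision probability
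$$\mathbb E\,|xW\cap x'W|/|W|^2=(1+o(1))/q.$$
Cauchy–Schwarz gives the claim.

(c) *For any $g\in G$, two different draws $y,y'$ among the hubs, refills and answers satisfy $y'=yg$ or $y'=gy$ with probability $O(T/q)$.* For draws in different steps, condition on everything before the later step. For a refill and the answer to its own query, use the randomness of the hub. In the other cases, condition on the hubs and use (a).

Refills are uniform, answers are nearly uniform by (b), and hubs number only $T=o(mT)$. Repeated labels are negligible by (c). So there are rates $\lambda_l=O(mT/q)$ such that every $S\subseteq U_l$ loses $\lambda_l|S|+o(mT)$ elements in expectation.

Let $P$ be the left side of (10). By (c), it is negligible for two of the elements $xc_b$ to be removed in the same round. The expected changes in a round are therefore
$$\mathbb E\,\Delta P=-P\sum_b\lambda_{l_b}+o(mT/q),\qquad\mathbb E\,\Delta\nu_l=-\lambda_l\nu_l+o(mT/q).$$
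All changes are $O(mT/q)$, and the densities are bounded below. Hence $P/\prod_b\nu_{l_b}$ has drift $o(mT/q)$ and increments $O(mT/q)$. Over $O(q/\log^3q)$ rounds, Azuma's inequality shows that it moves by $o(1)$, except with probability $e^{-\sqrt q}$. A union bound over the rounds and the $O(q^r)$ lists proves (10).

In the composition problem, $\lambda_0=mT/q$. The same argument applied to $\ln\nu_0+N/q$ proves the last assertion. □

### E.3 Almost every hub is located for free

**Lemma 6.** *In a round where (10) holds for every fixed $r$, and holds for $W$, each hub has a unique feasible value with probability $1-o(1)$.*

*Proof.* Fix a step $j$. The *age* of a lane is the number of steps completed since its last refill. By (b), the age is at least $r$ with probability at most $\nu_0^r+o(1)$. Let $r\to\infty$ slowly enough that this probability is $o(1)$ and that (10) holds with relative error $o(1)$ for lists of length at most $r+3$.

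Condition on the hubs. In a lane of age $t$, the label is uniform on
$$\{x\in U:\ xc_1,\dots,xc_t\in U_0\}.$$
Here $c_b=u_{j-b}$ in the composition problem, and $c_b=(u_{j-b}\cdots u_{j-1})^{-1}$ in the table problem.

With probability $1-o(1)$ over the hubs, the elements $1,u_j,c_1,\dots,c_r$ that are defined are distinct, and a lane has age at least $r$ with conditional probability $o(1)$. Assume this at steps $j$ and $j-1$. By (10), a lane of any age below $r$ gets an answer in $U_0$ with probability $\nu_0+o(1)$. The lanes are independent. So, with probability $1-o(1)$, those of age below $r$ give $(\nu_0+o(1))m$ answers inside $U_0$ and $(1-\nu_0+o(1))m$ outside.

A false value $u'\ne u_j$ passes a query charged to $x$ only if $xu_ju'^{-1}\in U$. It passes a query charged to the answer only if $xu'\in U_0$. Call $u'$ *special* if $u'$ or $u_ju'^{-1}$ is among $u_j,c_1,\dots,c_r$.

Suppose $u'$ is not special. Condition also on every lane's age and on whether its answer lies in $U_0$. The lanes remain independent. The condition for passing involves a new pair of layer and group element. By (10) and inclusion–exclusion, in a lane of age below $r$ it has probability $\nu+o(1)$ or $\nu_0+o(1)$, according to the charged end. Hence $u'$ is feasible with probability at most
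$$e^{-(I-o(1))m}=q^{-1-\epsilon+o(1)}.$$
A union bound excludes all such values.

For the $O(r)$ special values, condition only on the hubs. The estimate at step $j-1$ shows that a lane has age zero with probability at least $1-\nu_0-o(1)$; at $j=1$ every lane does. By (10), such a lane rejects any given false value with probability at least $\nu_0(1-\nu_0)-o(1)$. So some special false value survives with probability at most $O(r)e^{-\Omega(m)}=o(1)$. □

### E.4 Total cost

By (c), the expected number of coincidences between draws within rounds is polylogarithmic over the whole run. Apart from these, lane queries are charged to distinct labels, none of which is a hub of that round. Together with Lemma 5, this shows that the early jump has probability $o(1)$.

Direct location at the ends of rounds costs $O(q/T)$ in expectation. Direct location of hubs costs $o(q/\log q)$ by Lemmas 5 and 6. Every other query after Lemma 4, apart from the coincidences, pays for its own label. A hub is still in the set $U_l$ of its layer with probability at least $1-\epsilon-o(1)$, and then no query pays for it. If $H$ is the number of hubs, the expected cost is thus at most
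$$(\text{number of labels})-(1-\epsilon)\,\mathbb EH+o(q/\log q).\tag{11}$$

To count hubs, put
$$\Psi=q\sum_l\int_{\nu_l}^1\ln\frac1u\,du.$$
By (b), a round removes $(\nu_0+o(1))mT$ answers and $(1-\nu_0+o(1))mT$ refills in expectation. Its expected increase in $\Psi$ is
$$(I+o(1))mT=(1+\epsilon+o(1))\,T\ln q.$$
So $\mathbb EH$ is the expected total increase in $\Psi$, divided by $(1+\epsilon+o(1))\ln q$.

Let $q\to\infty$ and then $\epsilon\to0$. In the table problem, the increase in $\Psi/q$ tends to $\int_0^1\ln(1/u)\,du=1$. With (11), this proves Theorem 3.

In the composition problem, the final values satisfy
$$N/q=(p+1)(1-\epsilon)-\nu_0+o(1),\qquad\nu_0=(1-\epsilon)e^{-N/q}+o(1).$$
Hence $\nu_0\to e^{-\tau_p}$, and the increase in $\Psi/q$ tends to
$$p+\int_{e^{-\tau_p}}^1\ln\frac1u\,du=p+1-\kappa_p.$$
By (3) and (11), for each fixed $p$,
$$R_2(p,q)\le L+(\kappa_p+o(1))\frac q{\ln q}.\tag{12}$$

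## F UNIFORMITY IN THE NUMBER OF POSITIONS

**Lemma 7.** *If $\odot$ is known, the anchor maps of any $r\in\{2,3\}$ positions can be recovered with $r\ell+O(\sqrt q)$ expected queries of radius at most two.*

*Proof.* We may assume $q$ is large. Put $G=(Y,\odot)$ and $m=\lfloor rq/\ln q-C'\sqrt q\rfloor$, for a large constant $C'$. Fix a partition of $q$ *slots* into $m$ parts whose sizes differ by at most one. Independently for each position, assign its tokens to the slots uniformly at random.

For each $j$, take the complete bipartite graph joining part $j$ of the first position to parts $j$ of the others. Query the edges of a spanning tree. This uses $rq-m$ queries in total.

Any consistent maps arise from some $d\in G^m$. On part $j$, the first map is multiplied on the right by $d_j$, and the others on the left by $d_j^{-1}$. Replacing $(d_j)$ by $(d_jg)$ preserves bijectivity, and each such class contains at most one choice with the correct anchor values. We show that the expected number of nonconstant classes giving $r$ bijections is $O(1)$. This suffices, since a radius-one query on which two candidates differ removes at least one of them.

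Write $d(t)$ for the multiplier at slot $t$. For a uniform bijection $\sigma$ from slots to $G$, we bound the probability $P(d)$ that $t\mapsto\sigma(t)d(t)$ is bijective. The same bounds hold for left multipliers, and the $r$ positions are independent. Put $c=e^{-12}/4$.

*Case 1: one value occupies more than $(1-c)q$ slots.* Normalise this value to 1. Let the other values occupy $j\ge1$ parts, forming a set $S$ of $n$ slots. Then $j\ln q/4\le n<cq$, and bijectivity requires $\sigma(t)d(t)\in\sigma(S)$ for all $t\in S$.

Repeatedly expose $\sigma(t)$ at an unexposed $t\in S$, and then the preimage of $\sigma(t)d(t)$. That preimage lies in $S$ with probability at most $2n/(q-n)\le4c$. At least $n/2$ such trials must succeed, so $P(d)^r\le(4c)^n\le q^{-3j}$. There are at most $q^{2j}$ choices of $d$. This case contributes $O(1/q)$.

*Case 2: no value occupies more than $(1-c)q$ slots.* Let $\beta_t$ be the fraction of slots whose multiplier equals $d(t)$. Choose a successful $\sigma$ uniformly. Reveal its values in decreasing order of independent uniform times in $[0,1]$.

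A value $x\ne\sigma(t)$ remains available at $t$ only if two other slots are unrevealed: $\sigma^{-1}(x)$, and the slot $t'$ with $\sigma(t')d(t')=xd(t)$. These coincide exactly when the first has multiplier $d(t)$. The entropy chain rule and Jensen's inequality give
$$\ln(q!\,P(d))\le\sum_t\int_0^1\ln\big(1+q\beta_tu+q(1-\beta_t)u^2\big)\,du.$$
Removing the additive 1 changes each integral by at most $\int_0^\infty\ln(1+1/(qu^2))\,du=\pi/\sqrt q$. Evaluating the rest yields
$$\ln P(d)\le-q+\pi\sqrt q+\sum_t\lambda(\beta_t),\qquad\lambda(\beta)=\frac{\beta\ln(1/\beta)}{1-\beta}.$$
The function $\lambda$ increases from 0 to 1 on $(0,1)$.

Call a value *popular* if it occupies a fraction $\beta>q^{-1/2}$ of the slots. The other values contribute $O(\sqrt q\log q)$ to the sum. If a popular value $g$ occupies $m_g$ parts, then $m_g/m=(1+o(1))\beta$ and
$$rq\beta\lambda(\beta)=(1+o(1))\,m_g\lambda(\beta)\ln q\le m_g\ln\frac{qm_g}{em}.$$
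For the inequality, use $\lambda(\beta)<1/4$ when $\beta\le1/100$, and $\lambda(\beta)\le\lambda(1-c)<1$ otherwise.

There are $e^{O(\sqrt q\log q)}$ choices of the popular values and their counts $m_g$. Each is realised by at most $q^m\prod_g(em/(qm_g))^{m_g}$ vectors $d$. Consequently
$$\sum_dP(d)^r\le q^me^{-rq+O(\sqrt q\log q)}\le1$$
when $C'$ is large. □

**Completion of Theorem 2.** Fix $p_0\ge2$. For $p\le p_0+1$, use (12). For larger $p$, apply (12) to the first $p_0$ positions, which also recovers $\odot$. Split the remaining positions into groups of two or three and apply Lemma 7. By (3), the expected cost is at most
$$L+(\kappa_{p_0}+o(1))\frac q{\ln q}+O(p\sqrt q).$$
Since $\kappa_{p_0}\to0$ as $p_0\to\infty$, the stated bound on $R_2$ holds uniformly in $p$. For $R$, the last term is $o(q/\log q)$ when $p<C\ln q$, and Theorem 1 covers all larger $p$. □
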